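\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fab}{\mathcal F_{\alpha,\beta}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\Ben}{\mathrm{Ben}_T}
\newcommand{\Pot}{\mathrm{Pot}_T}
\newcommand{\cany}{c^{\mathrm{any}}}
\newcommand{\ciid}{c^{\mathrm{iid}}}

\title{\LARGE\bf Last messages in open multi-agent resource allocation:\\
the optimal share of the potential benefit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a model of open resource allocation due to Vizuete et al., agents interact in random pairs, and a leaving agent may send one last message to the group. We ask how much this message is worth. We give a parameter-free algorithm in which leaving agents relay what they have heard. It secures a share of the potential benefit of collaboration that depends on the ratio $\rho$ of replacements to interactions, but not on the condition number, even if an adaptive adversary chooses the costs. We compute this share for large systems, where it is $1-\rho\ln(1/\rho)+O(\rho)$, and prove that no algorithm guarantees more over all condition numbers. We also find the optimal shares for independent costs. If the last message only reaches the newcomer, the share of every algorithm tends to zero as the size and the condition number grow.
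\end{abstract}

\section{Introduction}
We study $n$ agents that each bring one unit of demand and wish to distribute the total at the lowest cost:
\begin{equation}\label{eq:RA}
\min_{x\in\mathbb R^n_{\ge0}}\ \sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\qquad\sum_{i=1}^n x_i=n .
\end{equation}
Each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth, and $\kappa=\beta/\alpha$. The system is \emph{open}: agents are replaced while the problem is being solved, on average $\rho$ times per pairwise interaction.

Vizuete, Monnoyer de Galland, Hendrickx, Frasca and Panteley \cite{source} measure performance in this setting against two references, the instantaneous optimum and the selfish allocation $x_i=1$. They show that the gap between the two, the \emph{potential benefit}, is at most $n(\beta-\alpha)/2$ per step. They also bound the long-run regret per step of Random Coordinate Descent (RCD) \cite{necoara} by $\rho(n-1)\beta(5\kappa-3)/2$. Once $\rho\kappa\ge2/5$ the second bound is at least the first, and no advantage over selfishness is certified. The tracking bounds for RCD on general graphs in \cite{tac} also deteriorate with $\kappa$. The recent algorithm of \cite{doan} treats quadratic costs coupled in time, using an inner consensus loop at each step.

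The model of \cite{source} has a feature that these analyses do not exploit. A leaving agent sends a last message to all the others, which is used there only to hand back its load. Departure announcements have also served to discard outdated information in MAX-consensus \cite{max}. Yet in this model a departure is the only moment at which the whole group learns the same thing at once. Such moments matter because the constraint in \eqref{eq:RA} requires simultaneous moves, and simultaneous action is tied to common knowledge \cite{hm}. This suggests a question that, to our knowledge, has not been asked: \emph{what share of the potential benefit can be guaranteed if last messages are used as well as possible?}

In this work, we answer it with explicit constants. Let
\begin{equation}\label{eq:delta}
a:=\frac2\rho,\qquad \delta:=\frac{\ln(1+a)}{a},
\end{equation}
\begin{equation}\label{eq:r}
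r:=2\int_0^\infty\Big(e^{-s}-\frac{1+a}{a+e^{(1+a)s}}\Big)^2ds .
\end{equation}
For large $n$, the best share that any algorithm can guarantee is
\begin{itemize}
\item $r$, for adversarial costs and unrestricted $\kappa$;
\item $(1-\delta)^2$, for i.i.d.\ costs and unrestricted $\kappa$;
\item $1-\delta$, for i.i.d.\ costs and $1\ll\kappa\ll n$.
\end{itemize}
A single algorithm attains all three values, and its agents store on average one pending cost function each. When $n\rho\ge1$, its regret bound replaces the factor $\kappa$ of \cite{source} by $O(1+\ln(1+2/\rho))$.

Our description of what agents can know follows the knowledge sets that Monnoyer de Galland and Hendrickx introduced to bound the performance of averaging \cite{limits}. The value of a coalition below is that of a market game \cite{ss}, and its expression as an area between supply and demand curves is classical. The stopped Yule process that we meet also appears in models of contact tracing \cite{bertoin}.

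\section{Problem formulation}\label{sec:problem}
We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. The vector of ones is $\one$, the norm is Euclidean, and $S_n$ is the feasible set of \eqref{eq:RA}. Throughout, $n\ge3$ and $\kappa>1$.

\subsection{Open resource allocation problem}
We work in the setting of \cite{source}.

\begin{assumption}[Local costs]
Every cost belongs to the set $\Fab$ of $\alpha$-strongly convex, $\beta$-smooth functions on $\mathbb R_{\ge0}$ with $f(0)=f'(0)=0$.
\end{assumption}

\begin{assumption}[Events]
At each step $t\ge1$, independently of the past, a uniformly random pair of agents interacts with probability $p\in(0,1)$. With probability $q=1-p$, a uniformly random agent is replaced instead. We set $\rho=q/p$.
\end{assumption}

Let $N_t$ be the set of agents present after step $t$. They carry the labels $1,\dots,n$. A newcomer is a new agent, and takes the label of the one it replaces.

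Costs are chosen by an \emph{assignment rule}. An arbitrary rule may choose the cost of each newcomer using the whole history up to its arrival. An \emph{i.i.d.} rule draws all costs, including the initial ones, from one distribution, independently of each other and of the events.

\subsection{Information and admissible algorithms}
Agents communicate only in pairwise interactions and through last messages, which reach all remaining agents.

To follow the spread of $f_i$, define the \emph{informed set} $I_t(i)$. It equals $\{i\}$ when $i$ arrives (or at time $0$), and it gains every agent that interacts with one of its members. Agent $i$ is \emph{published} at the first departure of a member of this set, possibly $i$ itself. A present agent is \emph{public} if it has been published and \emph{private} otherwise. Let $P_t\subseteq N_t$ be the set of public agents. We say that $j$ \emph{knows} $i$ at time $t$ if $i$ has been published or $j\in I_t(i)$.

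An algorithm is \emph{admissible} if its allocation $x^t$ always lies in $S_n$, and each $x_j^t$ is a function of the events up to time $t$, of a shared independent random seed, and of the costs of the agents that $j$ knows. By induction on $t$, this includes every feasible protocol built on interactions and last messages, whatever its memory and message size. The definition is generous, as it lets all agents see all events. Our algorithm will not need this.

\subsection{Performance metrics}
For a set $A$ of agents, let
\[
v(A):=\sum_{i\in A}f_i(1)-\min\Big\{\sum_{i\in A}f_i(x_i):x\ge0,\sum_{i\in A}x_i=|A|\Big\},
\]
with $v(\emptyset)=0$. The potential benefit, the benefit and the dynamical regret of \cite{source} are
\begin{align*}
\Pot&:=\sum_{t=1}^Tv(N_t),\\
\Ben&:=\sum_{t=1}^T\sum_{i\in N_t}\big(f_i(1)-f_i(x_i^t)\big),
\end{align*}
and $\Reg:=\Pot-\Ben$. From $\frac\alpha2x^2\le f_i(x)\le\frac\beta2x^2$ one gets $v(N_t)\le n(\beta-\alpha)/2$, as in \cite[Thm.~1]{source}.

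An algorithm \emph{guarantees the share} $c\in[0,1]$ on a class of rules if, for every rule in the class,
\[
\liminf_{T\to\infty}\tfrac1T\big(\E\Ben-c\,\E\Pot\big)\ge0 .
\]
Let $\cany(n,\kappa)$ and $\ciid(n,\kappa)$ be the suprema of the shares guaranteed by admissible algorithms, on arbitrary and on i.i.d.\ rules respectively. By scaling, they depend on $\alpha,\beta$ only through $\kappa$. They are nonincreasing in $\kappa$, and we denote their limits by $\cany(n,\infty)$ and $\ciid(n,\infty)$.

\subsection{Relay algorithm and objective}
For a price $\pi\ge0$, let
\[
z_i(\pi):=(f_i')^{-1}(\pi)-1,\qquad Z_A:=\sum_{i\in A}z_i .
\]
If $A\ne\emptyset$, then $Z_A$ is continuous, strictly increasing and unbounded, with $Z_A(0)<0$. It thus has a unique zero $\pi_A$. The allocation $x_i=1+z_i(\pi_A)$ equalizes the marginal costs in $A$, so it attains $v(A)$.

The \emph{record} of $i$ consists of its label and its cost. In the \emph{relay algorithm}, agent $j$ keeps a buffer $B_j$ of records, which initially contains only its own. It may also hold a function $Z$, the \emph{ledger}. The initial agents hold $Z=0$, and newcomers arrive without a ledger.
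\begin{itemize}
\item \textbf{Interaction:} both agents replace their buffers by the union of the two.
\item \textbf{Departure of $\ell$:} the last message contains $B_\ell$, $f_\ell$, and the ledger if $\ell$ holds it. Each remaining agent deletes the records of $B_\ell$ from its buffer and sets
\begin{equation}\label{eq:ledger}
Z\leftarrow Z+\sum_{i\in B_\ell}z_i-z_\ell .
\end{equation}
\item \textbf{Allocation:} $x_j=1$ while $B_j$ contains the record of $j$. Afterwards $x_j=1+z_j(\pi)$, where $Z(\pi)=0$.
\end{itemize}

\begin{proposition}[Well-posedness]\label{prop:wp}
The relay algorithm is admissible, and its benefit at step $t$ is $v(P_t)\ge0$.
\end{proposition}
\begin{proof}
We show by induction that $B_j$ holds the records of exactly the private agents $i$ with $j\in I_t(i)$, and that every agent except possibly the latest newcomer holds $Z=Z_{P_t}$.

Interactions preserve both properties. When $\ell$ leaves, the agents that get published are those of $B_\ell$, and their records are deleted everywhere. The new public set is $(P_t\cup B_\ell)\setminus\{\ell\}$, which agrees with \eqref{eq:ledger} because $\ell$ lies in exactly one of $P_t$ and $B_\ell$. If $\ell$ holds the ledger, it sends it. Otherwise $\ell$ is the latest newcomer, and all the others hold it. In both cases every remaining agent can apply \eqref{eq:ledger}.

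The latest newcomer is private, since publication happens only at replacements. Hence all public agents use the price $\pi_{P_t}$ and all private agents hold $1$, which gives the result.
\end{proof}

Our objective is to find the share guaranteed by this algorithm and to compare it with $\cany$ and $\ciid$.

\section{Bounds on the guaranteed share}
We start with three lemmas. The first two describe publication, and the third splits $v$ into contributions of pairs. Let $\tau$ be the number of steps from the arrival of an agent to its publication, and let $\delta_n:=q\,\E\tau/n$.

\begin{lemma}\label{lem:one}
We have $\delta\le\delta_n\le\delta+1/n$. Moreover, as $t\to\infty$,
\[
\E|N_t\setminus P_t|\to n\delta_n,\qquad
\E\sum_{i\in N_t\setminus P_t}|I_t(i)|\to n .
\]
\end{lemma}
\begin{proof}
Let $k_s$ be the size of the informed set of an agent at age $s<\tau$. From size $k$, the next step publishes the agent with probability $qk/n$, and enlarges the set with probability
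\[
\frac{2pk(n-k)}{n(n-1)}=\frac{qk}{n}\,a_k,\qquad a_k:=a\,\frac{n-k}{n-1}\le a .
\]
The final size $K$ therefore satisfies
\[
\Prob(K>k)=a_k\Prob(K=k),\qquad \Prob(K>k)\le\Big(\frac a{1+a}\Big)^k .
\]
At each step, a private agent leaves with probability $q/n$. So $\delta_n$ is the probability that it is published by its own departure, which is $\E[1/K]$.

A geometric variable $G$ with $\Prob(G>k)=(\frac a{1+a})^k$ has $\E[1/G]=\frac1a\sum_{k\ge1}\frac1k(\frac a{1+a})^k=\delta$. As $G$ dominates $K$ stochastically, $\delta_n\ge\delta$. In the other direction,
\begin{align*}
\delta_n-\frac1n&=\sum_{k<n}\Prob(K=k)\frac{n-k}{nk}\\
&=\frac{n-1}{an}\sum_{k<n}\frac{\Prob(K>k)}k\le\delta .
\end{align*}

A newcomer arrives at each step with probability $q$, and the initial agents are eventually published. The two expectations thus tend to $q\sum_{s\ge0}\Prob(\tau>s)=n\delta_n$ and to $q\sum_{s\ge0}\E[k_s;\tau>s]=n\sum_{s\ge0}\Prob(\tau=s+1)=n$.
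\end{proof}

The last sum in Lemma~\ref{lem:one} equals $\sum_j|B_j|$. In the long run a buffer thus contains \emph{one record on average}, for every $n$ and $\rho$.

Consider now two given agents of $N_0$. Let $r_n$ be the probability that at some time both are present and public. Let $\bar r_n$ be the probability that at some time both are present and know each other. Consider also the agents holding labels $1$ and $2$ at time $t$. Let $g_n$ be the $\liminf_t$ of the probability that both are public, and $\bar g_n$ the $\limsup_t$ of the probability that they know each other.

\begin{lemma}\label{lem:two}
For fixed $\rho$ and $n\to\infty$, we have $r_n,\bar r_n\to r$ and $g_n,\bar g_n\to(1-\delta)^2$.
\end{lemma}
\begin{proof}
The \emph{support} of a label is the informed set of its holder if the holder is private, and the holder alone otherwise. Its \emph{status} is the size of the support in the first case and $\mathsf P$ in the second. A \emph{collision} is an interaction between the supports of labels $1$ and $2$. Before the first collision the supports are disjoint, so the two holders know each other only if both are public.

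Suppose the supports are disjoint, with sizes $k$ and $k'$. A collision has probability $2pkk'/(n(n-1))$, and any other event affects at most one of the two labels. A status $k$ moves to $k+1$ with probability $\frac qn\,ak\,\frac{n-k-k'}{n-1}$, and to $\mathsf P$ with probability $\frac qn(k-1)$. Any status is \emph{reset} to $1$ with probability $\frac qn$, when the holder is replaced.

Let one step last $q/n$ units of time. Let $X$ be the continuous-time chain, started at $1$, with rate $ak$ for $k\to k+1$, rate $k-1$ for $k\to\mathsf P$, and resets at rate $1$. Up to any fixed number of jumps, the jumps and holding times of the two statuses converge in law to those of two independent copies of $X$. The chain $X$ does not explode, as its growth is dominated by a Yule process. Hence the convergence holds on each bounded interval $[0,u]$, resets included, and the probability of a collision in $[0,u]$ tends to $0$.

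Let $h(s)$ be the probability that $X$ has neither been reset nor reached $\mathsf P$ by time $s$. This is the probability that no mark has appeared in a Yule process of rate $a$ whose individuals are marked at rate $1$. The branching property gives $h'=-(1+a)h+ah^2$ with $h(0)=1$, so
\[
h(s)=\frac{1+a}{a+e^{(1+a)s}},\qquad\int_0^\infty h=\delta .
\]
The probability of being at $\mathsf P$ at time $s$, with no reset so far, is $\psi(s):=e^{-s}-h(s)$.

The first reset of either copy occurs at rate $2$. Both copies are at $\mathsf P$ just before it with probability $2\int_0^\infty\psi^2=r$. In the finite system, the first reset comes after time $u$ with probability at most $e^{-2u}+o(1)$. Letting $n\to\infty$ and then $u\to\infty$ gives $r_n,\bar r_n\to r$.

Finally, the statuses of two agents, and whether they know each other, depend only on the events since their arrivals. Compare the system at step $t$ with one started afresh $\lceil un/q\rceil$ steps earlier and driven by the same events. They agree on labels $1$ and $2$ if both were replaced in the meantime, which fails with probability at most $2e^{-u}$. Conditioning on the last reset gives $\Prob(X_u=\mathsf P)=\psi(u)+\int_0^u\psi$, which tends to $1-\delta$. Letting $n\to\infty$ and then $u\to\infty$ concludes the proof.
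\end{proof}

\begin{lemma}[Persistent contracts]\label{lem:contracts}
For any assignment rule, there are weights $w_e^t\ge0$ on the pairs $e\subseteq N_t$, determined by the history up to time $t$, such that
\begin{itemize}
\item[(i)] $w_e^t$ is nondecreasing in $t$ as long as $e\subseteq N_t$;
\item[(ii)] $v(A)\ge\sum_{e\subseteq A}w_e^t$ for all $A\subseteq N_t$, with equality for $A=N_t$.
\end{itemize}
\end{lemma}
\begin{proof}
We first check that
\begin{equation}\label{eq:area}
v(A)=\int_0^\infty\min\Big\{\sum_{i\in A}z_i^+(\pi),\sum_{i\in A}z_i^-(\pi)\Big\}d\pi .
\end{equation}
The minimum is the first sum for $\pi<\pi_A$ and the second for $\pi>\pi_A$. Since $z_i$ changes sign at $f_i'(1)$, agent $i$ contributes
\[
\int_{f_i'(1)}^{\pi_A}z_i=f_i(1)-f_i\big(1+z_i(\pi_A)\big)+\pi_Az_i(\pi_A),
\]
by Young's equality. Summing over $A$ and using $Z_A(\pi_A)=0$ gives \eqref{eq:area}.

For each $\pi$, we maintain a nonnegative matrix $\mu(\pi)$, indexed by the present agents, with
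\[
\sum_j\mu_{ij}(\pi)\le z_i^+(\pi),\qquad\sum_i\mu_{ij}(\pi)\le z_j^-(\pi).
\]
Its diagonal vanishes because $z_i^+z_i^-=0$. Start from $\mu=0$. At a replacement, delete the row and column of the leaving agent, and add zero ones for the newcomer. At time $0$ and after each replacement, go through the entries in a fixed order, and raise each until its row or column constraint is tight. The entries are continuous in $\pi$.

After such a pass, if one row is not tight, then all columns are. The total mass of $\mu(\pi)$ is therefore the integrand of \eqref{eq:area} for $A=N_t$. For any $A\subseteq N_t$, the mass on $A\times A$ is at most the integrand for $A$. The weights $w^t_{\{i,j\}}:=\int_0^\infty(\mu_{ij}+\mu_{ji})\,d\pi$ thus satisfy (ii). They satisfy (i) because entries between present agents never decrease.
\end{proof}

The weights serve only in the analysis. An optimal allocation may change completely over time, but Lemma~\ref{lem:contracts} accounts for its value by contracts that end only when one of their two parties leaves.

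\subsection{Arbitrary replacements}
We first bound the benefit of the relay algorithm against an adaptive adversary.

\begin{theorem}\label{thm:any}
For every assignment rule and every $T$, the relay algorithm satisfies
\begin{equation}\label{eq:any}
\E\Ben\ge r_n\,\E\Pot-\frac{n^2(\beta-\alpha)}{4q}.
\end{equation}
Moreover, $r_n\ge1-4\delta_n$.
\end{theorem}
\begin{proof}
For $e\subseteq N_s$, let $\Delta_e^s:=w_e^s-w_e^{s-1}\ge0$, where $w_e^{s-1}=0$ if $s=0$ or $e\not\subseteq N_{s-1}$. By Lemma~\ref{lem:contracts},
\begin{align}
v(N_t)&=\sum_{s\le t}\sum_{e\subseteq N_s}\Delta_e^s\,1_{\{e\subseteq N_t\}},\label{eq:vN}\\
v(P_t)&\ge\sum_{s\le t}\sum_{e\subseteq N_s}\Delta_e^s\,1_{\{e\subseteq P_t\}}.\label{eq:vP}
\end{align}
Condition on the history up to time $s$, which determines $\Delta_e^s$. At each later step the pair $e$ loses a member with probability $2q/n$. The expected number of times $t\ge s$ with $e\subseteq N_t$ is thus $L:=n/(2q)$.

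Restart the informed sets of the two agents from singletons at time $s$. Each restarted set stays inside the true one until the true publication, so restarting can only delay publication. Hence, with conditional probability at least $r_n$, there is a time $t\ge s$ with $e\subseteq P_t$. From the first such time, the pair remains in $P_t$ for $L$ steps on average. The expected number of times $t\ge s$ with $e\subseteq P_t$ is thus at least $r_nL$.

Let $W:=\E\sum_{s\le T}\sum_{e\subseteq N_s}\Delta_e^s$. Then \eqref{eq:vN} gives $\E\Pot\le LW$. Summed over all $t\ge0$, the terms of \eqref{eq:vP} with $s\le T$ have expectation at least $r_nLW$. The times $t>T$ account for at most $L\,\E v(N_T)$ of this, and $t=0$ contributes nothing. By Proposition~\ref{prop:wp},
\[
\E\Ben\ge r_nLW-L\,\E v(N_T),
\]
and $v(N_T)\le n(\beta-\alpha)/2$ yields \eqref{eq:any}.

For the last claim, take two initial agents. The expected number of times at which both are present but not both public is $(1-r_n)L$. It is also at most $2\E\tau=4\delta_nL$.
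\end{proof}

Theorem~\ref{thm:any} and Lemma~\ref{lem:one} immediately give a regret bound.

\begin{cor}\label{cor:regret}
For every assignment rule, the relay algorithm satisfies
\[
\limsup_{T\to\infty}\frac{\E\Reg}T\le(\beta-\alpha)\Big(2+n\rho\ln\big(1+\tfrac2\rho\big)\Big).
\]
\end{cor}

The bounds for RCD in \cite[Cor.~1, Thm.~3]{source} are of order $n\rho\beta\kappa$ for large $\kappa$. Corollary~\ref{cor:regret} improves on them as soon as $\kappa$ is large compared with $1+\ln(1+2/\rho)+1/(n\rho)$. It does not improve on them in nearly closed systems, where last messages are too rare to be useful.

\begin{remark}
No analysis of RCD can give a share independent of $\kappa$. Take $\alpha=1$, $\kappa\ge2$, $x^0=\one$, and i.i.d.\ costs equal to $x^2/2$ or $x^2$ with equal probability. For fixed $n$ and $\rho$, an RCD step, whose step size is of order $1/\beta$, moves $x$ by $O(1/\kappa)$. The departure rule $x_i\leftarrow x_i+(x_\ell-x_i)/n$ of \cite{source}, with the newcomer starting at $1$, multiplies $\|x-\one\|$ by at most $1-1/n$. Hence $\E\|x^t-\one\|=O(1/\kappa)$ uniformly in $t$. The expected benefit per step is then $O(1/\kappa)$, while $\E v(N_t)$ is a positive constant.
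\end{remark}

\subsection{Independent replacements}
An adversary can make complementary agents arrive together, so that both are private at the start of their common stay. An i.i.d.\ rule cannot arrange this, and the guarantee improves.

\begin{theorem}\label{thm:iid}
On i.i.d.\ rules, the relay algorithm guarantees the share
\[
\max\Big\{g_n,\ 1-\delta_n\Big(1+\frac\kappa{n-1}\Big)\Big\}.
\]
\end{theorem}
\begin{proof}
Given the events, $P_t$ is fixed and the costs in $N:=N_t$ are i.i.d. In computing $\E v(P_t)$, we may thus replace $P_t$ by a uniformly random subset $A\subseteq N$ of size $k=|P_t|$, independent of the costs. Fix the costs and $k$.

Lemma~\ref{lem:contracts}(ii) gives $\E_Av(A)\ge\frac{k(k-1)}{n(n-1)}v(N)$. By symmetry, the expectation of this factor is the probability that the holders of labels $1$ and $2$ are both public. This gives the share $g_n$.

For the second bound, let $x^*=\one+y$ be optimal for $N$, and let $Y:=\sum_{i\in A}y_i$. Then
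\[
\E_AY=0,\qquad\E_AY^2=\frac{k(n-k)}{n(n-1)}\|y\|^2 ,
\]
and $\|y\|^2\le2v(N)/\alpha$ by strong convexity.

Extend each cost by $\frac\beta2x^2$ for $x<0$. It remains convex and $\beta$-smooth. The allocation attaining $v(A)$ has equal marginal costs, so it stays optimal when the sign constraints are dropped. For $k\ge1$ we may therefore compare it with the allocation $x_i^*-Y/k$, $i\in A$, and obtain
\[
v(A)\ge\sum_{i\in A}\big(f_i(1)-f_i(x_i^*)\big)+\pi_NY-\frac{\beta Y^2}{2k}.
\]
Taking expectations gives
\[
\E_Av(A)\ge\Big(1-\frac{n-k}n\Big(1+\frac\kappa{n-1}\Big)\Big)v(N),
\]
which also holds for $k=0$. Lemma~\ref{lem:one} concludes the proof.
\end{proof}

\subsection{Limits for all algorithms}
The relay algorithm makes no use of private agents. We now show that, in the worst case, nothing is lost by this in large systems.

\begin{theorem}\label{thm:converse}
For every $n$ and $\rho$,
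\[
\cany(n,\infty)\le\bar r_n,\qquad\ciid(n,\infty)\le\bar g_n .
\]
\end{theorem}
\begin{proof}
In this proof, constants in $O(\cdot)$ depend only on $n$ and $\rho$. We use costs of the form
\[
f(x)=\sigma_-\min\{x,1\}+\sigma_+(x-1)^+ .
\]
An agent is \emph{neutral}, a \emph{giver} or a \emph{taker} if $(\sigma_-,\sigma_+)$ is $(0,3)$, $(2,3)$ or $(0,1)$, respectively. The algorithm is actually run on the smoothed costs $\tilde f$ defined by $\tilde f(0)=0$ and
\[
\tilde f'(x)=\eta x+\sigma_-\min\{\tfrac x\eta,1\}+(\sigma_+-\sigma_-)\min\{\tfrac{(x-1)^+}\eta,1\}.
\]
These belong to $\mathcal F_{\eta,\eta+3/\eta}$ and satisfy $|\tilde f-f|=O(\eta)$ on $[0,n]$. Evaluating allocations with $f$ therefore changes $\Ben$ and $\Pot$ by $O(\eta T)$, and $\kappa\to\infty$ as $\eta\to0$.

For $x=\one+y\in S_n$, let $Y:=\sum_ky_k^+=\sum_ky_k^-$, and let $b$ be the benefit of $x$ under the costs $f$. Direct computation gives three facts.
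\begin{itemize}
\item[(a)] If there is no giver or no taker, then $b\le0$ for all $x$, so $v(N_t)=0$.
\item[(b)] If the only non-neutral agent is a giver $i$, then $b=2y_i^--3Y\le-y_i^-$. If it is a taker $j$, then $b=2y_j^+-3Y\le-y_j^+$.
\item[(c)] If the only non-neutral agents are a giver $i$ and a taker $j$, then
\[
b=2y_i^-+2y_j^+-3Y\le\min\{y_i^-,y_j^+\}\le1 .
\]
The value $1$ is attained, so $v(N_t)=1$.
\end{itemize}
Fix the events, the seed and the costs of all agents other than $i$ and $j$, the present ones being neutral. Let $b_{ij}$ be the benefit of the algorithm at time $t$ in case (c), and let $b_i$ and $b'_j$ be its benefits in the two cases of (b). If $i$ does not know $j$, then $y_i$ does not depend on the cost of $j$, and symmetrically. Hence
\begin{equation}\label{eq:charge}
\begin{aligned}
b_{ij}&\le-b_i&&\text{if $i$ does not know $j$,}\\
b_{ij}&\le-b'_j&&\text{if $j$ does not know $i$.}
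\end{aligned}
\end{equation}

\emph{Arbitrary rules.} The rule runs successive trials. When no trial is running, the next newcomer $i$ opens one, and is a giver or neutral according to a fair coin. If the very next event replaces an agent other than $i$, the trial is \emph{complete}, and the new agent $j$ is a taker or neutral according to a second fair coin. All other agents are neutral. The trial ends when $i$ and $j$ (if any) have left.

The timing of the trials depends only on the events. Their end times form a renewal process with finite mean, and each trial is complete with probability $q(n-1)/n$. So the expected number $J_T$ of trials that become complete by time $T$ satisfies $J_T/T\to J>0$, where $J$ does not depend on $\eta$.

Condition on the events, the seed and the coins of all other trials. Unless both agents of a complete trial are present, (a) applies. If both are present, the mean of $v(N_t)$ over the two coins is $1/4$. By (a), (c) and \eqref{eq:charge}, the mean benefit is then at most $1/4$ if they know each other, and at most $0$ otherwise.

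When $j$ arrives, both agents are private and their informed sets are singletons. They therefore spend on average $L=n/(2q)$ steps together, and $\bar r_nL$ steps together knowing each other. At most one trial is running at time $T$, so
\begin{align*}
\E\Ben&\le\tfrac14\bar r_nLJ_T+O(\eta T),\\
\E\Pot&\ge\tfrac14L(J_T-1)-O(\eta T).
\end{align*}
Any guaranteed share is thus at most $\bar r_n+O(\eta)$.

\emph{I.i.d.\ rules.} Let each agent be a giver with probability $\varepsilon$, a taker with probability $\varepsilon$, and neutral otherwise, where $\varepsilon\le1/(n+1)$. Condition on the events, the seed and the costs of the agents that have left by time $t$.

Configurations with three or more non-neutral agents contribute $O(\varepsilon^3)$. Each configuration in (c) has probability $\varepsilon^2(1-2\varepsilon)^{n-2}$. Each configuration in (b) has probability $\varepsilon(1-2\varepsilon)^{n-1}$, which is at least $n-1$ times larger. Moreover, each configuration in (b) appears in \eqref{eq:charge} for at most $n-1$ pairs. The configurations in (b), together with those in (c) whose agents do not know each other, thus contribute at most $0$. The remaining ones fall under (a) or have benefit at most $1$. Averaging,
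\begin{align*}
\limsup_t\E b&\le n(n-1)\varepsilon^2\bar g_n+O(\varepsilon^3),\\
\E v(N_t)&=n(n-1)\varepsilon^2+O(\varepsilon^3).
\end{align*}
For small $\varepsilon$, any guaranteed share is thus at most $\bar g_n+O(\varepsilon)+O(\eta/\varepsilon^2)$. Let $\eta\to0$ and then $\varepsilon\to0$.
\end{proof}

\subsection{The case of quadratic functions}
For costs $\phi_ix^2$, the ledger is affine and consists of two numbers, and a record is a label and one number. The relay algorithm then exchanges a bounded number of scalars per event on average.

Quadratic costs also give a limit for finite $\kappa$, and show that the broadcast cannot be dispensed with. Call last messages \emph{local} if they only reach the newcomer, as in \cite{tac}, where the newcomer inherits the state of the agent it replaces. In that model, the set of labels whose holders know $i$ starts with the label of $i$ and grows only through interactions. Admissibility is defined as before. Let
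\[
\nu:=\frac{(n-1)(\kappa-1)^2}{\kappa(n-1+\kappa)} .
\]
For $\kappa\ge2$ we have $1/\nu\le4/\kappa+4/(n-1)$.

\begin{theorem}\label{thm:quad}
If an admissible algorithm guarantees the share $c$ on i.i.d.\ rules with quadratic costs, then
\begin{equation}\label{eq:quad}
c\le1-\delta_n+1/\nu .
\end{equation}
If last messages are local, then
\begin{equation}\label{eq:local}
c\le4\,\nu^{-\rho/(2+\rho)} .
\end{equation}
\end{theorem}
\begin{proof}
Normalize $\beta=2$. Let each cost be $x^2/\kappa$ (a \emph{cheap} agent) with probability $\varepsilon$, and $x^2$ otherwise. With no cheap agent $v(N_t)=0$. With exactly one,
\[
v(N_t)=n-1+\frac1\kappa-\frac{n^2}{n-1+\kappa}=\nu .
\]
So $\E v(N_t)=n\nu\varepsilon+O(\varepsilon^2)$, where constants may now also depend on $\kappa$.

Condition on the events, the seed and the costs of the agents that have left. Let $\one+y$ be the allocation when no cheap agent is present. Its benefit is $-\|y\|^2$.

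Suppose instead that $i$ is the only cheap agent, and let $k_i$ be the number of present agents that know $i$. Each of these gains at most $1$. Any other agent $j$ still holds $1+y_j$, and gains at most $2|y_j|$. The benefit is therefore at most $\min\{\nu,k_i\}+2\sqrt n\|y\|$.

After weighting by the probabilities, the terms in $y$ add up to at most
\[
-(1-\varepsilon)^n\|y\|^2+2n^{3/2}\varepsilon\|y\|\le O(\varepsilon^2).
\]
The expected benefit is thus at most $\varepsilon\,\E\sum_i\min\{\nu,k_i\}+O(\varepsilon^2)$. Letting $\varepsilon\to0$,
\begin{equation}\label{eq:k}
c\le\limsup_{t\to\infty}\frac1n\,\E\sum_{i\in N_t}\min\{1,k_i/\nu\}.
\end{equation}
Bound the summand by $1$ for public agents and by $|I_t(i)|/\nu$ for private ones. Lemma~\ref{lem:one} then gives \eqref{eq:quad}.

With local messages, \eqref{eq:k} holds by the same argument. We may assume $\nu\ge1$. Fix a label and $u\ge0$, and consider the last $M=\lceil un/q\rceil$ steps. The label was not replaced during these steps with probability at most $e^{-u}$. If it was, then $k_i$ is at most the number of labels reachable from it through the interactions of these steps, taken in order. A set of $k$ labels grows in one step with probability at most $2pk/n$. This number therefore has mean at most $(1+2p/n)^M\le e^{au+1}$. Hence $c\le e^{-u}+e^{au+1}/\nu$, and $u=(\ln\nu)/(1+a)$ gives \eqref{eq:local}.
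\end{proof}

We can now state the optimal shares.

\begin{cor}\label{cor:main}
For every $\rho>0$,
\[
\lim_{n\to\infty}\cany(n,\infty)=r,\qquad
\lim_{n\to\infty}\ciid(n,\infty)=(1-\delta)^2 .
\]
For $\kappa\ge2$, with an absolute constant in $O(\cdot)$,
\[
\ciid(n,\kappa)=1-\delta+O\Big(\frac1\kappa+\frac\kappa n\Big).
\]
The relay algorithm attains all three values.
\end{cor}
\begin{proof}
Theorems~\ref{thm:any}, \ref{thm:iid} and \ref{thm:converse} give $r_n\le\cany(n,\infty)\le\bar r_n$ and $g_n\le\ciid(n,\infty)\le\bar g_n$. The limits follow from Lemma~\ref{lem:two}. The last estimate combines Theorem~\ref{thm:iid}, \eqref{eq:quad} and Lemma~\ref{lem:one}.
\end{proof}

The limits in $n$ and $\kappa$ therefore do not commute. When $\kappa\ll n$, the crowd can cheaply take the other side of any single agent's trade, so only that agent needs to be public. When $\kappa$ is unrestricted, the whole benefit may rest on two particular agents, and the share is squared. By \eqref{eq:local}, all these shares drop to zero if last messages are local.

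\subsection{Numerical values}
Integrating the differential equation for $h$ gives $\int_0^\infty h^2=\delta-(1-\delta)/a$. Hence
\[
r=1-4\int_0^\infty e^{-s}h(s)\,ds+2\delta-\rho(1-\delta).
\]
The integral is at most $\delta$, and $r\le(1-\delta)^2$ by Corollary~\ref{cor:main}, so
\[
1-2\delta-\rho\le r\le(1-\delta)^2 .
\]
In particular, $r=1-\rho\ln(1/\rho)+O(\rho)$ as $\rho\to0$.

Table~\ref{tab} evaluates the three formulas; its entries are large-$n$ limits and not simulations. The first two rows use the replacement ratios that appear in the figures of \cite{source}.

\begin{table}[h]
\centering
\caption{Optimal shares of the potential benefit for large $n$}\label{tab}
\begin{tabular}{c|ccc}
 & i.i.d., $1\ll\kappa\ll n$ & i.i.d., any $\kappa$ & adversarial\\
$\rho$ & $1-\delta$ & $(1-\delta)^2$ & $r$\\\hline
$0.0125$ & $0.968$ & $0.937$ & $0.927$\\
$0.25$ & $0.725$ & $0.526$ & $0.447$\\
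$1$ & $0.451$ & $0.203$ & $0.137$
\end{tabular}
\end{table}

\section{Conclusion}
We determined the share of the potential benefit that last messages can secure in large open systems. Replacements perturb the optimum, but they also provide the broadcasts that allow the group to follow it. Relaying pending costs through these broadcasts removes the dependence on the condition number, and is asymptotically optimal among all algorithms in the three regimes considered. Without the broadcast, no positive share can be guaranteed uniformly in $n$ and $\kappa$.

Some cases remain open. For adversarial costs with $1\ll\kappa\ll n$, our results only place the optimal share between $r$ and $1-\delta$. We have not determined it for small $n$ or for $\kappa$ comparable to $n$. Lemma~\ref{lem:contracts} uses the fact that there is a single resource, and Proposition~\ref{prop:wp} uses the completeness of the graph, so several resources and sparse graphs will require further ideas.

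\begin{thebibliography}{9}
\bibitem{source} R.~Vizuete, C.~Monnoyer de Galland, J.~M. Hendrickx, P.~Frasca, and E.~Panteley, ``Resource allocation in open multi-agent systems: an online optimization analysis,'' in \emph{Proc. IEEE CDC}, 2022, arXiv:2207.09316.
\bibitem{necoara} I.~Necoara, ``Random coordinate descent algorithms for multi-agent convex optimization over networks,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~8, 2013.
\bibitem{tac} C.~Monnoyer de Galland, R.~Vizuete, J.~M. Hendrickx, E.~Panteley, and P.~Frasca, ``Random coordinate descent for resource allocation in open multi-agent systems,'' arXiv:2205.10259.
\bibitem{doan} T.~T. Doan, ``Distributed time-varying resource allocation in open networks,'' arXiv:2611.31560, 2026.
\bibitem{max} M.~Abdelrahim, J.~M. Hendrickx, and W.~P. M.~H. Heemels, ``MAX-consensus in open multi-agent systems with gossip interactions,'' in \emph{Proc. IEEE CDC}, 2017, arXiv:1709.05793.
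\bibitem{hm} J.~Y. Halpern and Y.~Moses, ``Knowledge and common knowledge in a distributed environment,'' \emph{J. ACM}, vol.~37, no.~3, 1990.
\bibitem{limits} C.~Monnoyer de Galland and J.~M. Hendrickx, ``Fundamental performance limitations for average consensus in open multi-agent systems,'' arXiv:2004.06533.
\bibitem{ss} L.~S. Shapley and M.~Shubik, ``On market games,'' \emph{J. Econ. Theory}, vol.~1, no.~1, 1969.
\bibitem{bertoin} J.~Bertoin, ``A model for an epidemic with contact tracing and cluster isolation, and a detection paradox,'' \emph{J. Appl. Probab.}, vol.~60, 2023.
\end{thebibliography}
\end{document}
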